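# Four lags approximate every autocorrelation function: sparse autoregressive processes of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal autoregressive (AR) processes with a fixed number of non-zero coefficients and no bound on the lags. Four coefficients suffice to approximate any autocorrelation function on any finite set of lags, and three do not. If the innovations have a bounded density, mean zero and finite variance, four-lag models also approximate in total variation any non-degenerate finite sample of a centered stationary Gaussian process. For infinite-variance Student t and symmetric stable innovations, this holds up to a random scale factor. We then determine the cost of prediction when the innovations have a finite fourth moment and finite Fisher information. For unit-variance models with covariance eigenvalues bounded below and a fixed number $s\ge8$ of coefficients, the minimax cumulative log-loss regret has order $\min\{\log(Np),\log(N/\kappa),N\}$. Here $N$ is the sample size, $p$ is the maximal order and $\kappa$ is the stability margin. The upper bound holds for every fixed $s$, and $p=\infty$ is allowed.

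**Keywords:** autoregressive process; causality; heavy tails; minimax regret; sparsity; stability margin

## 1 Introduction

Autoregressions are used largely because those of high order can imitate the correlations of any stationary series. A high order brings many parameters, and the usual remedy is to assume that few of them are non-zero. One would like to know how much of the approximating power survives this assumption, and whether the assumption really makes a high order harmless.

Sang and Sun [20] motivate their penalized likelihood estimator by long autoregressive approximations. They allow heavy-tailed innovations with a finite fourth moment, and read the oracle property as relaxing the constraint on the order $p$. Their theorems keep $p$ fixed. Growing orders are treated in [14], and high-dimensional bounds under quantitative stability conditions are given in [2] and [10]. These methods regress on all candidate lags, so the order must be smaller than the length of the record. A stationary model with longer lags still gives the record a well-defined law. We know of no earlier description of these laws. The closest result is that of Bickel and Bühlmann [3], who showed that the closure of the AR processes is unexpectedly large. There, neither the number of coefficients nor the innovation law is fixed.

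In this paper we fix the number of coefficients and the shape of the innovation law, and leave the lags free. There are three results.

1. Four lags approximate every autocorrelation function, and four is the smallest such number (Theorem 1).
2. For bounded innovation densities satisfying a domain of attraction condition, the approximation holds for the whole law of the sample. The target is Gaussian, up to a random scale when the tail index is below two (Theorem 2). Thus sparsity alone cannot be tested against these alternatives.
3. Under moment, smoothness and non-degeneracy conditions, and for fixed $s\ge8$, we find the order of the minimax prediction regret for all orders and all margins up to $1/2$ (Theorem 3). With a fixed margin, an unbounded order costs only $O(\log N)$. Without a margin, the cost $\log p$ persists until $p$ is exponential in $N$.

Several ideas come from other subjects. Damping oscillators by delayed feedback is familiar in control [1, 11]. Four-term stable polynomials with many rationally independent zeros appear in [12]. The use of continued fraction convergents to store information in a short formula was suggested by [16]. The passage between regret, coverings and mutual information is standard; see [21], and [8] for models with infinite memory.

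We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and unlabelled integrals over a torus use normalized Lebesgue measure. The Euclidean norm is $|\cdot|$ and total variation distance is $\mathrm{TV}$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

Section 2 states the results, Section 3 discusses them, and Section 4 concludes. The proofs are in Section 5 and the supporting lemmas are in the Appendix.

## 2 Main results

An *$s$-lag model* is

$$X_t=\phi_1X_{t-\ell_1}+\dots+\phi_sX_{t-\ell_s}+\sigma Z_t,\qquad 1\le\ell_1<\dots<\ell_s,\quad\sigma>0,$$

where the $Z_t$ are i.i.d. copies of a variable $Z$ with a fixed density $g$. Coefficients may vanish. The *order* is the degree of $\Phi(z)=1-\sum_j\phi_jz^{\ell_j}$, and the *margin* is $\min_{|z|\le1}|\Phi(z)|$. The model is *causal* if its margin is positive.

For a causal model write $1/\Phi(z)=\sum_{u\ge0}a_uz^u$, with $a_u=0$ for $u<0$. We observe the stationary solution at times $1,\dots,N$:

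$$\mathbf X=(X_1,\dots,X_N)^T=\sigma\sum_{u\ge-N}\mathbf A_uZ_{-u},\qquad \mathbf A_u=(a_{1+u},\dots,a_{N+u})^T.$$

Let $\mu_\Phi$ be the probability measure on $\mathbb T$ with density proportional to $|\Phi(e^{i\omega})|^{-2}$. Its Fourier coefficients $\rho_\Phi(h)=\sum_ua_ua_{u+h}/\sum_ua_u^2$ are the autocorrelations of the model.

**Theorem 1.**

1. *Let $\rho$ be the autocorrelation function of any real stationary process. For all $N\ge1$ and $\delta>0$ there is a causal four-lag model with $\max_{0\le h\le N}|\rho_\Phi(h)-\rho(h)|<\delta$.*
2. *There are $\rho$, $N$ and $\delta>0$ for which no causal three-lag model has this property.*

The models in part 1 all have the form

$$\Phi_\varepsilon(z)=1+bz-bz^{L-1}-z^L+\varepsilon z^K,\qquad K>L. \tag{1}$$

The next proposition gives the construction in a form that also covers heavy tails.

**Proposition 1.** *Let $\alpha\in(0,2]$, and let $\Gamma$ be the correlation matrix of $N$ consecutive values of a stationary process. There is a sequence of triples $(L,b,K)$ with the following properties. For each triple, (1) is causal for all small $\varepsilon>0$, and the limit*

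$$J(\xi)=\lim_{\varepsilon\downarrow0}\ \varepsilon\sum_u|\xi^T\mathbf A_u|^\alpha,\qquad\xi\in\mathbb R^N,$$

*exists. Along the sequence, suitable positive multiples of $J$ converge to $(\xi^T\Gamma\xi)^{\alpha/2}$ uniformly on the unit sphere.*

**Assumptions 1.** The density $g$ is bounded. Its characteristic function satisfies $1-\psi(t)\sim h(|t|)$ as $t\to0$, where $h$ is positive and regularly varying at zero with index $\alpha\in(0,2]$.

These assumptions give $E|Z|^r<\infty$ for $0<r<\alpha$, so the stationary solution exists.

**Theorem 2.** *Let Assumptions 1 hold, and let $\Gamma$ be a non-singular covariance matrix of $N$ consecutive values of a stationary process. Let $\mathbf Y$ have characteristic function $\exp\{-(\xi^T\Gamma\xi/2)^{\alpha/2}\}$. For every $\delta>0$ there is a causal four-lag model with $\mathrm{TV}(\mathbf X,\mathbf Y)<\delta$.*

For $\alpha=2$, $\mathbf Y$ is Gaussian with covariance $\Gamma$. For $\alpha<2$, it is such a Gaussian vector multiplied by one independent positive random variable.

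The prediction result uses the following conditions.

**Assumptions 2.** $EZ=0$, $EZ^2=1$ and $EZ^4<\infty$. The density $g$ is absolutely continuous, and $C(g)=\int_{\mathbb R}(g')^2/g<\infty$.

**Example 1.** Assumptions 1 hold for every centered finite-variance law with a bounded density, every symmetric stable law, and every Student t law. Assumptions 2 hold for the standard normal law and for standardized t laws with more than four degrees of freedom.

Fix $\lambda\in(0,1)$. For $p\in\{1,2,\dots,\infty\}$ and $\kappa\in[0,1/2]$, let $\mathcal M_N(s,p,\kappa)$ be the set of densities $f$ of $\mathbf X$ under causal $s$-lag models with order at most $p$, margin at least $\kappa$, and

$$\operatorname{Var}X_t=1,\qquad \operatorname{Cov}(\mathbf X)\succeq\lambda I. \tag{2}$$

The minimax regret is

$$R_N(s,p,\kappa)=\inf_{\hat f}\ \sup_{f\in\mathcal M_N(s,p,\kappa)}E_f\log\frac{f(\mathbf X)}{\hat f(\mathbf X)},$$

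where $\hat f$ runs over densities on $\mathbb R^N$. By the chain rule, the expectation is the total excess log loss of $N$ successive density forecasts. The benchmark is a forecaster who knows the model and sees the same observations.

**Theorem 3.** *Let Assumptions 2 hold, and put $\Delta_N=\min\{\log(Np),\log(N/\kappa),N\}$. There are $c,C,N_0$, depending only on $s$, $\lambda$ and $g$, such that the following hold for all $N\ge N_0$ and all $p,\kappa$ as above.*

1. *For $s\ge1$, $R_N(s,p,\kappa)\le C\Delta_N$.*
2. *For $s\ge8$, $R_N(s,p,\kappa)\ge c\Delta_N$.*
3. *For $s\ge4$, $R_N(s,\infty,0)\ge cN$.*

## 3 Discussion

Consider a test, based on $\mathbf X$, of the hypothesis that the data follow a causal four-lag model. Under Assumptions 1, Theorem 2 shows that its power against $\mathbf Y$ cannot exceed its size. For $\alpha=2$ these alternatives include all centered stationary Gaussian ARMA and ARFIMA processes. If the test is scale invariant, the same Gaussian alternatives are covered for every $\alpha$. This does not conflict with oracle properties, which concern one fixed model as $N\to\infty$.

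Theorem 3 says what must be added to sparsity. In its setting, with $s\ge8$, the regret per observation tends to zero if and only if

$$\min\{\log p,\ \log(1/\kappa)\}=o(N).$$

A weak bound on either the order or the margin is therefore enough. With neither, four lags already cost the same order of regret as forecasting independent standard normals. By (2), this is not caused by an almost singular covariance matrix.

The lags in Theorem 1 must sometimes be very long. Every point of $[0,1/(2N)]^N$ is a possible value of $(\rho(1),\dots,\rho(N))$. By Lemma 4 and a comparison of volumes, approximating all these points within $\delta$ requires $(Np/\delta)^C\ge(6N\delta)^{-N}$. For large $N$ and $\delta\le N^{-2}$, this forces $\log p\ge cN\log(1/\delta)$.

## 4 Conclusion

Four is the exact number of lags at which causal autoregressions become dense among all autocorrelation functions. Uniform prediction guarantees for sparse autoregressions must therefore use more than sparsity, and Theorem 3 measures what the order and the margin contribute.

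We have not tracked the dependence of the constants on $s$, or proved the matching lower bound at all finite orders for $4\le s\le7$. The forecaster in the upper bound is not claimed to be computationally efficient. For $\alpha<2$, Theorem 2 covers only elliptical stable laws.

## 5 Proofs

### 5.1 Proof of Proposition 1

Let $L\ge5$ be prime and $d=(L-1)/2$. We have

$$\Phi_0(e^{i\omega})=-2ie^{iL\omega/2}\{\sin(L\omega/2)+b\sin(L\omega/2-\omega)\}.$$

For small real $b$, the implicit function theorem gives $L$ simple zeros $\zeta_j=e^{i\omega_j}$, $|j|\le d$, with $\omega_0=0$ and $\omega_{-j}=-\omega_j$. The $\omega_j$ are real analytic in $b$, and

$$\omega_j(0)=2\pi j/L,\qquad\omega_j'(0)=(2/L)\sin(2\pi j/L).$$

The primitive $L$th roots of unity are linearly independent over $\mathbb Q$. Hence so are $\omega_1'(0),\dots,\omega_d'(0)$, and every non-trivial integer combination of $\omega_1(b),\dots,\omega_d(b)$ is non-constant. Outside a countable set of small $b$, the numbers $\omega_1,\dots,\omega_d,2\pi$ are therefore rationally independent.

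Put $\beta_j=-1/(\zeta_j\Phi_0'(\zeta_j))$, which equals $1/L$ at $b=0$. Fix $b$ outside the countable set and so small that $|\omega_j-2\pi j/L|\le1/L$ and $|L\beta_j-1|\le1/L$ for all $j$.

Fix $K>L$. For small $\varepsilon$, the zeros of $\Phi_\varepsilon$ in $|z|\le2$ are

$$z_j=\zeta_j\exp\{\varepsilon w_j+O(\varepsilon^2)\},\qquad w_j=\beta_je^{iK\omega_j}.$$

The model is thus causal for small $\varepsilon>0$ if all $v_j=\operatorname{Re}w_j$ are positive. Take a non-empty $S\subset\{1,\dots,d\}$ and a small $\eta>0$. By Kronecker's theorem, we can choose $K>L$ so that

$$|v_j-\eta|<\eta^2\quad(|j|\in S),\qquad v_j>1/(2L)\quad(|j|\notin S).$$

For $j=0$ this is automatic, since $w_0=\beta_0$.

The residue theorem on $|z|=2$ gives $a_u=\sum_j\beta_j(\varepsilon)z_j^{-u}+O(2^{-u})$ for $u\ge0$, where $\beta_j(\varepsilon)\to\beta_j$. For $\tau>0$ and $U\in\mathbb T^d$, put $U_0=0$, $U_{-j}=-U_j$ and

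$$\mathbf H(\tau,U)=\Big(\sum_{|j|\le d}\beta_j\zeta_j^{-t}e^{-\tau w_j-iU_j}\Big)_{t=1}^N\in\mathbb R^N.$$

Then

$$|\mathbf A_u|\le Ce^{-c\varepsilon u},\qquad \mathbf A_u-\mathbf H\big(\varepsilon u,(u\omega_j)_{j=1}^d\big)\to0, \tag{3}$$

where the convergence is uniform for $\varepsilon u$ in compact subsets of $(0,\infty)$.

Write $\hat\xi(\omega)=\sum_t\xi_te^{-it\omega}$, and let $U$ be uniform on $\mathbb T^d$. By (3) and Weyl's equidistribution theorem, $J(\xi)$ exists and equals

$$\int_0^\infty E|\xi^T\mathbf H(\tau,U)|^\alpha d\tau=\int_0^\infty E\Big|\beta_0\hat\xi(0)e^{-\tau v_0}+\sum_{j=1}^d2|\beta_j\hat\xi(\omega_j)|e^{-\tau v_j}\cos U_j\Big|^\alpha d\tau.$$

Let $\eta\to0$, with $K$ chosen as above. Rescaling $\tau$ and using dominated convergence,

$$\eta J(\xi)\to\frac1\alpha E\Big|\sum_{j\in S}2|\beta_j\hat\xi(\omega_j)|\cos U_j\Big|^\alpha. \tag{4}$$

Let $\mu$ be the spectral probability measure of the target process. Let $L\to\infty$, choosing $S$ so that $|S|\to\infty$ and the uniform law on $\{\pm2\pi j/L:j\in S\}$ converges to $\mu$. Multiply the sum in (4) by $L|S|^{-1/2}$. Its terms are then independent, centered and $O(|S|^{-1/2})$. Its fourth moment is bounded, and its variance tends to $2\int|\hat\xi|^2d\mu=2\xi^T\Gamma\xi$. By the central limit theorem, its absolute moment of order $\alpha$ tends to a positive constant times $(\xi^T\Gamma\xi)^{\alpha/2}$.

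All these functions of $\xi$ are homogeneous, and their powers of order $\min(1,1/\alpha)$ are subadditive. Both limits are therefore uniform on the unit sphere. A diagonal choice of $\eta$ finishes the proof. ∎

### 5.2 Proof of Theorem 1

Part 1 follows from Proposition 1 with $\alpha=2$ and $N+1$ in place of $N$. Indeed, $\sum_u\mathbf A_u\mathbf A_u^T$ is proportional to the correlation matrix of the model.

For part 2, choose real numbers $x_n\to x_\infty$ such that $2\pi,x_\infty,x_1,x_2,\dots$ are rationally independent. The set $\mathcal E=\{\pm x_n:1\le n\le\infty\}\subset\mathbb T$ is compact. It contains no triple $x-y,x,x+y$ with $y\ne0$. Let $\mu$ be a symmetric probability measure with support $\mathcal E$. It suffices to show that $\mu$ is not a weak limit of measures $\mu_k=\mu_{\Phi_k}$ of causal three-lag models.

Suppose that it is. We shall deduce that $\mu$ has finite support. We pass to subsequences freely and usually omit the index $k$. By Lemma 1, we may assume that the coefficients converge.

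If $\gcd(\ell_1,\ell_2,\ell_3)>1$ along a subsequence, then $\mu$ is invariant under a non-trivial rotation, which is impossible. Suppose that $\ell_3$ stays bounded, so that $\Phi_k$ tends to a non-zero polynomial. If $\int|\Phi_k|^{-2}\to\infty$, then $\mu$ is supported on the finitely many zeros of that polynomial. If the integrals stay bounded, $\mu$ dominates a multiple of Lebesgue measure. Neither is possible. So we may assume that the gcd is one and that $\ell_3\to\infty$.

Put $r_j=|\phi_j|$, $\eta=r_1+r_2+r_3-1$ and $\ell=(\ell_1,\ell_2,\ell_3)$. For a suitable $\theta^0\in\{0,\pi\}^3$,

$$\Phi(e^{i\omega})=P(\theta(\omega)),\qquad P(\theta)=1-\sum_jr_je^{i\theta_j},$$

where $\theta(\omega)$ is $\theta^0+\omega\ell$ reduced to the cube $\mathcal I=[-\pi,\pi)^3$. Define

$$V(\theta)=\sum_jr_j\theta_j^2+\Big|\sum_jr_j\theta_j\Big|\quad(\theta\in\mathcal I),$$

and extend $V$ periodically. Let $\mathcal O=\theta^0+\mathbb R\ell+2\pi\mathbb Z^3$.

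**Step 1: mass lying in boundedly many planes.** *Let $D=\{\theta\in\mathcal I:V(\theta)\le t_k\}$. Suppose that there are non-zero $m=m_k\in\mathbb Z^3$ with $m\cdot\ell=0$ and $\sup_D|m\cdot\theta|\le C$. Then every weak limit of the restrictions of $\mu_k$ to $\{\omega:\theta(\omega)\in D\}$ has finite support.*

The lines of $\mathcal O$ are $\{\theta^0+\omega\ell-2\pi n:\omega\in\mathbb R\}$, indexed by $n\in\mathbb Z^3/\mathbb Z\ell\cong\mathbb Z^2$. Among the lines meeting $D$, the integer $m\cdot n$ takes boundedly many values. The lines with one given value have the form $n=n_0+jn_1$, $j\in\mathbb Z$. Line $j$ carries mass proportional to

$$w(j)=\int_{\mathbb R}\big(1_D|P|^{-2}\big)\big(\theta^0+\omega\ell-2\pi(n_0+jn_1)\big)\,d\omega .$$

This mass sits within $2\pi/\ell_3\to0$ of the frequency $2\pi(n_0+jn_1)_3/\ell_3$. These frequencies form an arithmetic progression.

Now let $j$ be real, and set the integrand to zero where $P=0$. Sine and cosine are evaluated only on $[-\pi,\pi]$. The integrand is therefore one fixed globally subanalytic function of $\omega$, $j$ and the real parameters $r,\ell,\theta^0,n_0,n_1,t_k$. By [5], the set where such a parameter integral is finite is globally subanalytic. On that set the integral is a polynomial in globally subanalytic functions and their logarithms.

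Hence $w$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [7]. By the monotonicity theorem for definable families, $\mathbb R$ splits into points and intervals on which $w$ is monotone, and their number is bounded independently of the parameters. Only finitely many lines meet $D$. Up to a vanishing displacement, the restricted measure is thus a sum of boundedly many measures of the type in Lemma 2(a). This proves Step 1.

**Step 2: $\limsup\eta\le0$.** If one fixed $m\ne0$ satisfies $m\cdot\ell=0$ along a subsequence, Step 1 with $D=\mathcal I$ finishes the proof. Otherwise, for uniform $\omega$, the law of $\theta(\omega)$ tends to the uniform law on $\mathbb T^3$.

We now use a limit of Mahler measures, as in [13]. Causality gives $\int\log|\Phi_k|=0$, and Lemma 1 gives uniform integrability. So $\int\log|P|=0$ for the limiting coefficients. Put $P_n=1-\sum_{j\le n}r_je^{i\theta_j}$ for these coefficients. Jensen's formula gives

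$$\int\log|P_n|=\int\log\max(|P_{n-1}|,r_n).$$

These integrals start at $0$ and are non-decreasing in $n$. They increase strictly at the first $n$ with $r_1+\dots+r_n>1$, because then $|P_{n-1}|<r_n$ near $\theta=0$. So no such $n$ exists.

**Step 3: mass where $V$ is large compared with $\eta$.** We have $P(\theta)+\eta=\sum_jr_j(1-e^{i\theta_j})$. On $\mathcal I$, its real part is comparable to $\sum r_j\theta_j^2$, and its imaginary part is $-\sum r_j\theta_j+O(\sum r_j\theta_j^2)$. Thus $|P+\eta|\asymp V$. The identity $1-zz'=(1-z)+(1-z')-(1-z)(1-z')$ then gives

$$V(\theta\pm\theta')\le C\{V(\theta)+V(\theta')\}. \tag{5}$$

Let $\nu_k$ have density $(|\eta|+V(\theta(\omega)))^{-2}/\int|\Phi|^{-2}$. Then $\nu_k\le C\mu_k$. Choose a point where this density is at least half its supremum. By (5), the hypothesis of Lemma 2(b) holds at that point. Every limit of $\nu_k$ therefore has at most one support point.

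If $\eta\le0$, then $|P|\asymp|\eta|+V$ everywhere, so $\mu_k\le C\nu_k$ and we are done. By Step 2, the remaining case is $0<\eta\to0$. For a large absolute constant $C_0$, we then have $|P|\asymp\eta+V$ outside $D=\{V\le C_0\eta\}$. It remains to verify the hypothesis of Step 1 for this $D$.

**Step 4: causality forces the planes.** The set

$$\mathcal B=\{\theta:\max_j|\theta_j|\le1,\ V(\theta)\le\eta\}$$

is a symmetric convex body, and $D\subset C\mathcal B$. We show that $\mathcal O$ misses a translate of $c\mathcal B$, with $c$ independent of $k$. For $\theta\in\mathcal O$, causality says that

$$F_\theta(w)=1-\sum_jr_je^{i\theta_j-\ell_jw}$$

has no zero in $\operatorname{Re}w>0$.

Assume that $r_j/\eta\to A_j\in[0,\infty]$. At least one limit is infinite. For the indices with $A_j>0$, put $y_j=\eta/(r_j\ell_j)$. We may assume that their ordering is fixed and that their ratios converge in $[0,\infty]$. List these indices by increasing $y_j$. Let $y$ be the value of $y_j$ at the first index where the partial sum of the $A_j$ is at least $1$. Consider

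$$F_0(yw)/\eta=-1+\sum_j(r_j/\eta)(1-e^{-y\ell_jw}).$$

Each summand converges locally uniformly in $\operatorname{Re}w>0$.

- If $A_j=0$ or $y_j/y\to\infty$, the limit is $0$.
- If $y_j/y\to0$, the limit is $A_j$. These $A_j$ sum to less than $1$.
- If $y_j\asymp y$, the limit is $A_j(1-e^{-c_jw})$ for finite $A_j$ and $c_jw$ for infinite $A_j$, with $c_j>0$.

Call the resulting limit function $G$. On the positive axis it increases strictly from a negative value to a limit in $[0,\infty]$. If that limit is positive, $G$ has a positive zero. If it is zero, then $G(w)=-\sum A_je^{-c_jw}$, summed over the third group. In this case $t\mapsto\operatorname{Re}G(1+it)$ is almost periodic, has mean zero and is negative at $0$, so it vanishes somewhere. In both cases $G(w_0)=iv$ for some real $v$ and some $w_0$ with $\operatorname{Re}w_0>0$.

Choose $n$ with $r_n\ge1/3$. Let $\theta^*$ have $n$th coordinate $\eta v/r_n$ and its other coordinates zero. For $c\le1$ and $\theta\in\theta^*+c\mathcal B$,

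$$\max_j|\theta_j|\le c+o(1),\qquad\sum r_j\theta_j^2\le(2c^2+o(1))\eta,\qquad\Big|\sum r_j\theta_j-\eta v\Big|\le c\eta.$$

Hence, uniformly for $w$ near $w_0$,

$$F_\theta(yw)-F_0(yw)=\sum_jr_j(1-e^{i\theta_j})-\sum_jr_j(1-e^{i\theta_j})(1-e^{-y\ell_jw})=\eta\{-iv+O(c)+o(1)\}.$$

So $F_\theta(yw)/\eta=G(w)-iv+O(c)+o(1)$. Since $G$ is not constant, Rouché's theorem gives a zero near $w_0$ when $c$ is small and $k$ is large. Therefore $\theta\notin\mathcal O$.

Project along $\ell$. The image of $\mathcal O$ is a translate of a planar lattice, and it misses the image of $\theta^*+c\mathcal B$. Khinchin's flatness theorem (see [9]) applies to such a planar convex body. It gives a non-zero linear functional, integer-valued on the lattice, whose oscillation on the body is at most an absolute constant. This functional is $\theta\mapsto m\cdot\theta/2\pi$ with $m\in\mathbb Z^3$ and $m\cdot\ell=0$. Thus $|m\cdot\theta|\le C$ on $\mathcal B$, and hence on $D$.

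Steps 1 and 3 now show that $\mu$ has finite support, a contradiction. ∎

### 5.3 Proof of Theorem 2

By scaling, assume that $\Gamma$ is a correlation matrix. Fix a triple far enough along the sequence of Proposition 1 that $J>0$ on the unit sphere. We may take $h=\operatorname{Re}(1-\psi)$. Choose $\sigma=\sigma(\varepsilon)\to0$ with $h(\sigma)\sim\varepsilon$. Then $1/\sigma$ grows at most polynomially in $1/\varepsilon$.

By the uniform convergence theorem and Potter's bounds [4, Section 1.5], $h(\sigma x)/h(\sigma)\to x^\alpha$ uniformly for bounded $x\ge0$, and the ratio is at most $Cx^{\alpha/2}$ there. Together with (3), this gives

$$Ee^{i\xi^T\mathbf X}=\prod_u\psi(\sigma\xi^T\mathbf A_u)\to e^{-J(\xi)}. \tag{6}$$

We show that (6) holds in $L^1(\mathbb R^N)$. Since $J>0$ on the sphere, some $N$ values of $\mathbf H$ form a basis. By (3) and equidistribution, there are $M\asymp1/\varepsilon$ disjoint $N$-tuples of indices $u$ whose vectors $\mathbf A_u$ are close to this basis. They form the rows of matrices $B_1,\dots,B_M$ with $\|B_m\|,\|B_m^{-1}\|\le C$. The inequality between geometric and arithmetic means gives

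$$|Ee^{i\xi^T\mathbf X}|\le\frac1M\sum_{m=1}^M\prod_{n=1}^N|\psi(\sigma(B_m\xi)_n)|^M. \tag{7}$$

For a small fixed $t_0$, Potter's bounds give $|\psi(\sigma x)|^M\le C\exp(-c|x|^{\alpha/2})$ on $|x|\le t_0/\sigma$. The integral over the remaining $x$ is at most

$$\sigma^{-1}\sup_{|t|\ge t_0}|\psi(t)|^{M-2}\int_{\mathbb R}|\psi|^2.$$

This tends to zero, since the supremum of $|\psi|$ there is below one and $g\in L^2$. So the integral of (7) outside a large ball is uniformly small for small $\varepsilon$, and (6) holds in $L^1$. Fourier inversion and Scheffé's lemma give convergence in total variation.

Multiplying $\sigma$ by a constant replaces $J$ by any desired positive multiple. By Proposition 1 and dominated convergence, the resulting limit characteristic functions can be made to converge in $L^1$ to that of $\mathbf Y$. Inversion and Scheffé's lemma finish the proof. ∎

### 5.4 Proof of Theorem 3, part 1

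Let $\varphi$ be the standard normal density on $\mathbb R^N$. By Lemma 3,

$$\log(f/\varphi)(\mathbf x)\le CN+|\mathbf x|^2/2. \tag{8}$$

Taking $\hat f=\varphi$ gives $R_N\le CN$.

Suppose that every $f$ in the class is within $CN^{-2}$ in total variation of one of the densities $f_1,\dots,f_M$. Take $\hat f=(\varphi+M^{-1}\sum_mf_m)/2$, and let $f_m$ be close to $f$. On $\{f\le2f_m\}$ we have $f/\hat f\le4M$. The complement has probability $O(N^{-2})$ under $f$. Since $E|\mathbf X|^4\le CN^2$, its contribution is $O(1)$ by (8) and the Cauchy–Schwarz inequality. Thus

$$R_N\le\log M+C. \tag{9}$$

Let $\mathbf W$ be an independent centered Gaussian vector with covariance $N^{-6}I$. Lemma 3 gives $\mathrm{TV}(\mathbf X,\mathbf X+\mathbf W)\le CN^{-2}$. So (9) applies if the models can be divided into $M$ groups within which

$$\mathrm{TV}(\mathbf X+\mathbf W,\mathbf X'+\mathbf W)\le CN^{-2}. \tag{10}$$

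**Using the margin.** Let $\kappa>0$ and $\delta=N^{-6}$, and take $B$ from Lemma 1. On the unit circle put

$$\Psi=B^{-2}\,\overline\Phi\sum_{n=0}^{D-1}(1-|\Phi|^2/B^2)^n,\qquad D=\big\lceil4B^2\kappa^{-2}\log(2/(\kappa\delta))\big\rceil.$$

If $\kappa/2\le|\Phi|\le B$, then $|1/\Phi-\Psi|\le\delta$. Expanding, $\Psi(z)=\sum_mc_m(\phi)z^{m\cdot\ell}$, where $m\in\mathbb Z^s$ and $\max_j|m_j|\le D$. The numbers $c_m(\phi)$ do not depend on the lags.

The variable $\widetilde X_t=\sigma\sum_mc_m(\phi)Z_{t-m\cdot\ell}$ is within $\delta$ of $X_t$ in $L^2$, since $\sigma\le1$. The law of $(\widetilde X_1,\dots,\widetilde X_N)$ depends only on $\phi$, $\sigma$, and which of the equations

$$m\cdot\ell=h,\qquad\max_j|m_j|\le2D,\quad|h|<N,$$

hold. There are $n\le2N(4D+1)^s$ such equations. Those that hold define an affine subspace of $\mathbb R^s$. This subspace determines them, and it is cut out by at most $s$ of them. Hence there are at most $(n+1)^s$ patterns, however long the lags are.

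Group the models by pattern and by a grid, so that $\sum_j|\phi_j-\phi_j'|\le\kappa^2\delta/2$ and $|\sigma-\sigma'|\le\kappa\delta$ within a group. This needs at most $(N/\kappa)^C$ groups. For two models in one group, the intermediate model $(\phi',\sigma',\ell)$ has margin at least $\kappa/2$. Its transfer function is within $2\delta$ of $\sigma/\Phi$, and its truncated sample has the same law as that of $(\phi',\sigma',\ell')$. For any coupled vectors,

$$\mathrm{TV}(\mathbf Y+\mathbf W,\mathbf Y'+\mathbf W)\le N^3E|\mathbf Y-\mathbf Y'|.$$

The left side of (10) is therefore at most $4N^{7/2}\delta$. This proves $R_N\le C\log(N/\kappa)$.

**Using the order.** Let $p<\infty$. The margin $\kappa_\Phi$ of a model is attained on the unit circle, where $|\Phi'|\le Bp$. Thus $|\Phi|\le2\kappa_\Phi$ on an arc of length $2\kappa_\Phi/(Bp)$. Since $\sigma^{-2}=\int|\Phi|^{-2}$, we get $\kappa_\Phi\ge\sigma^2/(4\pi Bp)$. The preceding argument therefore covers the models with $\sigma\ge N^{-52s}$ by $(Np)^C$ groups.

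For the other models, split the circle according to whether $|\Phi|\le\sqrt\sigma$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\sigma|a_u|\le\sigma\int|\Phi|^{-1}\le\sqrt\sigma+C\sigma^{1/(4s)}\le CN^{-13}.$$

As $\sum_u|\sigma\mathbf A_u|^2=N$, it follows that $\sum_u|\sigma\mathbf A_u|^3\le CN^{-23/2}$. For a Borel set $F$, the function $\mathbf x\mapsto P(\mathbf x+\mathbf W\in F)$ has third derivatives at most $CN^9$ in every unit direction. Replacing the $Z_u$ one at a time by standard normals gives

$$\mathrm{TV}(\mathbf X+\mathbf W,\mathbf G+\mathbf W)\le CN^{-2},$$

where $\mathbf G$ is centered Gaussian with the covariance of $\mathbf X$.

If two such models have autocorrelations within $N^{-3}$, their covariance matrices are within $N^{-2}$ in Frobenius norm. By (2) and Pinsker's inequality, $\mathrm{TV}(\mathbf G,\mathbf G')\le CN^{-2}$, so (10) holds. Lemma 4 supplies $(Np)^C$ groups. Hence $R_N\le C\log(Np)$. ∎

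### 5.5 Proof of Theorem 3, parts 2 and 3

For any prior on the class, $R_N$ is at least the mutual information between the model and $\mathbf X$.

First take unit-variance AR(1) models with coefficient on a grid of spacing $N^{-1/4}$ in $[0,(1-\lambda)/2]$. They belong to the class. The lag-one sample autocovariance estimates the coefficient with mean squared error $O(1/N)$, so it identifies the grid point with probability tending to one. Fano's inequality gives

$$R_N\ge c\log N. \tag{11}$$

We shall find constants $c_0,C_1$ such that, for $s\ge8$ and integers $k$,

$$R_N\ge ck\quad\text{if}\quad2\log_2N\le k\le c_0N,\quad p\ge2^{C_1k},\quad\kappa\le2^{-C_1k}. \tag{12}$$

Part 2 follows by taking $k=\lfloor\min\{c_0N,\ C_1^{-1}\log_2p,\ C_1^{-1}\log_2(1/\kappa)\}\rfloor$. If this $k$ is below $2\log_2N$, then $\Delta_N\le C\log N$ and (11) applies.

**The models.** Let $q=2^k$, and take $F$ from Lemma 6. Fix a small constant $\beta\in(0,1)$. Let $D_1,D_2,D_3$ be consecutive odd integers whose product $D$ is within an absolute factor of $kq/\beta^2$. They are pairwise coprime. Put $L=qD/2$.

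The unknown parameter is $y=K/q$, with $K$ odd and $0<K<q$. Each solution of $\zeta^L=-1$ has a unique representation

$$\zeta=\exp\Big\{2\pi i\Big(uy+\sum_{j=1}^3h_j/D_j\Big)\Big\},$$

with $u$ an odd residue modulo $q$ and $h_j$ a residue modulo $D_j$. Define

$$T(\zeta)=\beta F(u)+S(h),\qquad S(h)=\sum_{j=1}^3\sin^2(\pi h_j/D_j).$$

By the Chinese remainder theorem, $e^{2\pi iu/q}$ and $e^{2\pi ih_j/D_j}$ are fixed powers of $\zeta$. Now $F$ is a constant plus four cosine terms, and $S$ is a constant plus three. Reducing exponents by $\zeta^L=-1$ shows that $T$ has the form required in Lemma 5. Also $T\ge c_\beta q^{-2}$.

Consider the measure $\sum_\zeta T(\zeta)^{-1}\delta_\zeta$. By Lemma 6, its part with $h=0$ has mass comparable to $kq^2/\beta\asymp\beta qD$. For fixed $h$, the points $\zeta$ form a coset of the roots of unity of order $q/2\ge N$. So the $N\times N$ Toeplitz matrix of the part with $h\ne0$ lies between $v_-I$ and $v_+I$, where

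$$v_-=\frac q2\sum_{h\ne0}\frac1{\beta+S(h)},\qquad v_+=\frac q2\sum_{h\ne0}\frac1{S(h)}.$$

For representatives with $|h_j|\le D_j/2$ we have $S(h)\asymp|h|^2D^{-2/3}$. Summing in three dimensions gives, with absolute constants,

$$v_+\asymp qD,\qquad v_+-v_-\le\frac q2\beta^{1/4}\sum_{h\ne0}S(h)^{-5/4}\le C\beta^{1/4}qD.$$

After the whole measure is normalized, its Toeplitz matrix is thus at least $(1-C\beta^{1/4})I$. Fix $\beta$ so that this is at least $\frac{1+\lambda}2I$.

Apply Lemma 5 with $\delta=N^{-2}$, and scale to unit variance. We obtain an eight-lag model whose covariance matrix is within $1/N$ of this Toeplitz matrix in operator norm. For large $N$ it satisfies (2), has order at most $q^{C_1}$, and has margin at least $q^{-C_1}$.

From now on, frequencies are measured in $\mathbb R/\mathbb Z$, and $\|x\|$ is the distance to the nearest integer. The normalized part with $h=0$ is $\sum_u\pi_u\delta_{uy}$. The weights do not depend on $y$, and $\sum_u\pi_u\le1$. For the special integers $u$ of Lemma 6, $\pi_u\asymp1/k$.

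Let $I_N(x)=N^{-1}|\sum_tX_te^{-2\pi itx}|^2$ be the periodogram, and let $\mathcal F$ be the Fejér kernel. Then

$$\sum_u\pi_u\mathcal F(x-uy)-\frac1N\le E\{I_N(x)\mid y\}\le\sum_u\pi_u\mathcal F(x-uy)+C. \tag{13}$$

Recall that $\int\mathcal F=1$, that $\mathcal F(x)\le1/(4N\|x\|^2)$, and that $\mathcal F(x)\ge N/3$ for $\|x\|\le1/(2N)$.

**Reading the digits of $y$.** Take $K$ uniform. The binary digits $y_1,\dots,y_{k-1}$ of $y$ are then independent fair bits. We use twice the following elementary fact: if $x$ is uniform on the odd multiples of $2^{-j}$ modulo one, with $j\ge1$, then

$$P(\|x\|\le t)\le4t. \tag{14}$$

Let $M$ be a large constant. For a special $u\in[M,q/N]$, choose $n$ so that $\Lambda=u2^{-n}\in[M/N,2M/N)$. Then $1\le n\le k-1$. Since $q/N\ge\sqrt q$, Lemma 6 yields at least $ck$ distinct values of $n$.

Given $y_1,\dots,y_{n-1}$, the point $uy$ lies in one of two known adjacent arcs of length $\Lambda$, and $y_n$ says which. Estimate $y_n$ by choosing the arc with the larger integral of $I_N$.

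*The correct arc.* It contains an arc of length $1/(2N)$ with endpoint $uy$. There, (13) gives $E\{I_N(x)\mid y\}\ge cN/k$. The periodogram is a sum of two squared real linear forms, and one of them has variance at least $cN/(2k)$. By Lemma 3,

$$P\{I_N(x)\le tN/k\mid y\}\le C\sqrt t.$$

Fix a small constant $t$. By Fubini's theorem and Markov's inequality, with probability at least $7/8$ we have $I_N>tN/k$ on at least half of this short arc. The integral over the correct arc is then at least $t/(4k)$.

*The wrong arc.* We bound the expected integral using (13).

- By (14), the distance from $uy$ to the ends of its own arc exceeds $\Lambda/\sqrt M$, except with probability $4/\sqrt M$. By the tail bound for $\mathcal F$, the atom at $uy$ contributes at most $C/(k\sqrt M)$.
- For any other residue $u'$, (14) applies to $x=(u'-u)y$. Both arcs lie within $2\Lambda$ of $uy$, so this atom contributes at most
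$$\pi_{u'}\Big[P(\|x\|\le4\Lambda)+\frac{C\Lambda}N E\{\|x\|^{-2};\|x\|>4\Lambda\}\Big]\le C\pi_{u'}M/N.$$
- The constant in (13) contributes at most $CM/N$.

By Markov's inequality, the integral over the wrong arc reaches $t/(4k)$ with probability at most $Ct^{-1}(M^{-1/2}+Mk/N)$. Choose $M$ large and then $c_0$ small, so that this is at most $1/8$.

Each of these $ck$ digits can thus be read from $\mathbf X$ and the preceding digits with error probability at most $1/4$. By Fano's inequality, each has conditional mutual information with $\mathbf X$ bounded below by a positive constant. The chain rule proves (12).

For part 3, take $k=\lfloor c_0N\rfloor$. Use Theorem 1 in place of Lemma 5 to match the autocorrelations within $N^{-2}$ by four-lag models. The reading of the digits used only the covariances and Lemma 3, so it applies unchanged. ∎

## 6 Appendix

**Lemma 1.** *For a causal $s$-lag model, $1+\sum_j|\phi_j|\le B:=1+s2^s$. The set $\{\omega:|\Phi(e^{i\omega})|\le t\}$ has measure at most $Ct^{1/s}$.*

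**Proof.** By [6, Theorem 1], the coefficients of a polynomial with at most $s+1$ terms are bounded by $2^{s-1}\exp\int\log|\Phi|$. Causality makes the integral zero. Nazarov's inequality [15] bounds the sum of the absolute coefficients by $(C/|F|)^s\sup_F|\Phi|$, for any subset $F$ of the circle of measure $|F|>0$. This sum is at least one. ∎

**Lemma 2.** *Let $\mathcal E\subset\mathbb T$ be compact and contain no triple $x-y,x,x+y$ with $y\ne0$. Let finite measures $\nu_k$ converge weakly to a measure $\nu$ supported in $\mathcal E$.*

*(a) If $\nu_k=\sum_{j\ge0}w_k(j)\delta_{x_k+jy_k}$ with each $w_k$ non-increasing, then $\nu$ has at most two support points.*

*(b) Suppose that $\nu_k$ has a density $f_k$, and that there are $x_k$ and a fixed $c>0$ with $f_k(x_k+ny)\ge cf_k(x_k+y)$ for all $y$ and $n=2,3$. Then $\nu$ has at most one support point.*

**Proof.** Pass to a subsequence with $x_k\to x$.

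(a) Assume also that $y_k\to y$. Suppose that positive integers $n_k$ make $n_ky_k$ converge to a non-zero point. By compactness, there is $r>0$ such that, for large $k$, every triple $z,\ z-n_ky_k,\ z-2n_ky_k$ has a point at distance at least $r$ from $\mathcal E$. Monotonicity gives

$$\sum_{j\ge2n_k}w_k(j)\le3\nu_k\{z:\operatorname{dist}(z,\mathcal E)\ge r\}\to0.$$

If $y\ne0$, take $n_k=1$; then $\nu$ is supported in $\{x,x+y\}$. If $y_k=0$ infinitely often, the claim is clear. If $0\ne y_k\to0$, take $n_k=\lceil t/|y_k|\rceil$ for a small $t>0$, along a subsequence of constant sign. Then $\nu$ is supported within $2t$ of $x$, and $t$ is arbitrary.

(b) The map $x_k+y\mapsto x_k+ny$ preserves Lebesgue measure. It therefore sends $\nu_k$ to a measure bounded by $\nu_k/c$. In the limit, if $x+y$ is in the support of $\nu$, so are $x+2y$ and $x+3y$. Hence $y=0$. ∎

**Lemma 3.** *Under Assumptions 2 and (2), $\mathbf X$ has density at most $C^N$, and $\mathrm{TV}(\mathbf X+\mathbf x,\mathbf X)\le C|\mathbf x|$. A linear form in the $Z_t$ with variance $v>0$ has density at most $C/\sqrt v$.*

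**Proof.** We have $\sup g\le\int_{\mathbb R}|g'|\le C(g)^{1/2}$. By [19, Theorem 1.1], an $n$-dimensional orthogonal projection of independent variables with densities at most $K$ has density at most $(CK)^n$. So a linear image with non-singular covariance $\Gamma$ has density at most $(CK)^n(\det\Gamma)^{-1/2}$. The bound passes to infinite sums by weak convergence. This proves both density claims.

Write $\mathbf X=A\mathbf Z$ with $AA^T=\Gamma$. Adding $\mathbf x$ to $\mathbf X$ is achieved by adding $\mathbf y=A^T\Gamma^{-1}\mathbf x$ to $\mathbf Z$, and $|\mathbf y|^2\le|\mathbf x|^2/\lambda$. For one coordinate,

$$\int_{\mathbb R}\big(\sqrt{g(z-y)}-\sqrt{g(z)}\big)^2dz\le C(g)y^2/4.$$

Squared Hellinger distance is subadditive over products, which gives the total variation bound. ∎

**Lemma 4.** *Let $N\ge2$, $p<\infty$ and $0<\delta\le1/2$. The causal $s$-lag models of order at most $p$ can be divided into at most $(Np/\delta)^C$ groups, within which each of $\rho_\Phi(1),\dots,\rho_\Phi(N)$ varies by at most $\delta$. Here $C$ depends only on $s$.*

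**Proof.** Fix the lags, in at most $(p+1)^s$ ways, and let $n=\max(p,N)$. The Yule–Walker equations are

$$\gamma(h)-\sum_j\phi_j\gamma(|h-\ell_j|)=1_{\{h=0\}},\qquad0\le h\le n.$$

This system is non-singular for causal $\Phi$. To see this, extend a homogeneous solution by the recursion and by symmetry. It decays exponentially, so it has a generating function $x(z)$ on the circle. The function $\Phi(z)x(z)$ has only negative powers, and hence so does $\Phi(1/z)\Phi(z)x(z)$. The latter is symmetric, so $x=0$.

By Cramer's rule, $\rho_\Phi(h)=U_h(\phi)/U_0(\phi)$, with polynomials of degree at most $n$. Group the models by the signs of $U_0$ and of $U_h-j\delta U_0$, for $h\le N$ and $|j|\le1+1/\delta$. By Warren's bound in the form of [18], $m\ge s$ polynomials of degree at most $n$ in $s$ variables have at most $(Cnm)^s$ sign patterns, zeros included. ∎

**Lemma 5.** *Let $Q$ be a real polynomial of degree below $L$, with at most seven non-constant terms and absolute coefficients summing to at most $4$. Suppose that $T=\operatorname{Re}Q\ge\tau>0$ on $\Omega=\{\zeta:\zeta^L=-1\}$. For $0<\delta<1$ there is a causal eight-lag model of order $L$ and margin at least $c\delta\tau^2/L$ such that*

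$$\Big|\rho_\Phi(h)-\frac{\sum_\Omega\zeta^{-h}/T(\zeta)}{\sum_\Omega1/T(\zeta)}\Big|\le\delta,\qquad0\le h\le L.$$

**Proof.** Let $G(z)=1+z^L+\varepsilon Q(z)$, where $\varepsilon=c\delta\tau$ and $c$ is a small absolute constant. For $\zeta\in\Omega$ and $|w|\le5\varepsilon$,

$$G(\zeta e^{w/L})=-w+\varepsilon Q(\zeta)+O(\varepsilon^2).$$

Rouché's theorem gives a zero $z_\zeta=\zeta\exp\{(\varepsilon Q(\zeta)+O(\varepsilon^2))/L\}$. These are all $L$ zeros of $G$, and $\log|z_\zeta|\ge\varepsilon\tau/(2L)$. Moreover,

$$b_\zeta:=-\frac1{z_\zeta G'(z_\zeta)}=\frac{1+O(\varepsilon)}L,\qquad G(1/z_\zeta)=2\varepsilon T(\zeta)+O(\varepsilon^2).$$

The expansion $1/G(z)=\sum_\zeta b_\zeta/(1-z/z_\zeta)$ gives $|1/G|\le CL/(\varepsilon\tau)$ on the closed unit disc. It also shows that the Taylor coefficients $a_u$ of $1/G$ satisfy

$$\sum_ua_ua_{u+h}=\sum_\zeta\frac{b_\zeta z_\zeta^{-h}}{G(1/z_\zeta)}=\frac1{2\varepsilon L}\sum_\zeta\frac{\zeta^{-h}}{T(\zeta)}\{1+O(\varepsilon/\tau)\},\qquad0\le h\le L.$$

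Take $\Phi=G/G(0)$. ∎

**Lemma 6.** *For $q=2^k$ there is an odd $m$ such that the function $F(u)=\sin^2(\pi u/q)\sin^2(\pi mu/q)$, on odd residues modulo $q$, satisfies*

$$F\ge cq^{-2},\qquad\sum_u1/F(u)\asymp kq^2.$$

*There is an increasing sequence of odd integers below $q$, called special, on which $F\asymp q^{-2}$. It starts at $1$, reaches at least $q/16$, and has successive ratios at most $16$. All constants are absolute.*

**Proof.** By [17], there is an odd $m$ such that all partial quotients of $m/q$ are at most $3$. The standard bounds for convergents then give $|uv|\ge q/5$ whenever $v\equiv mu\pmod q$ and $0<|u|<q$. For representatives with $|u|,|v|\le q/2$, we have $F(u)\asymp(uv)^2/q^4$. This gives the first claim.

Taking differences, an axis-parallel rectangle with sides below $q$ and area below $q/5$ contains at most one point with $v\equiv mu\pmod q$. So a dyadic box $U\le|u|<2U$, $V\le|v|<2V$ contains at most $CUV/q$ of the representatives, and none unless $UV\ge q/20$. Therefore

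$$\sum_u1/F(u)\le Cq^2\sum_{UV\ge q/20}\frac q{UV}\le Ckq^2.$$

Let the special integers be the odd denominators of the convergents. They satisfy $|uv|\le q$, so $F(u)\asymp q^{-2}$. Consecutive denominators are coprime and have ratio at most $4$, which gives the stated growth. In particular there are at least $ck$ special integers, which proves the lower bound on the sum. ∎
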